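# On the number of control values needed for minimizing the maximum cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite element procedure of Di Marco and González for finite horizon minimax control becomes fully discrete only after the compact control set $A\subset\mathbb R^m$ is replaced by a subset of $N$ points. We study how small the resulting uniform error in the optimal cost can be, in the worst case over data that are Lipschitz in the state and $C^{1,1}$ in the control. If $A$ is a convex body, the best order is exactly $N^{-2/(m+1)}$, while Cartesian grids give no better than $N^{-1/m}$. For the worst compact subset of the plane, the best order is $N^{-4/7+o(1)}$. For compact sets in dimension $m\ge3$, we place the worst-case exponent between $4/(4m-1)$ and $4/(3m+1)$. The planar result rests on Pohoata's point–line configurations and on an ordered version, proved here, of an incidence theorem of Cohen, Pohoata and Zakharov.

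**Keywords:** *minimax problems, discretization of the control set, optimal estimates, point–line incidences.*

**AMS Classification:** Primary: 49M25, 49K35. Secondary: 52A27, 52C10.

# 1 Introduction and description of the problem

## 1.1 Description of the problem

Let the state $y$ obey

$$y'(s)=g(y(s),\alpha(s)),\quad t\le s\le T,\qquad y(t)=x\in\mathbb R^r,$$

where the measurable control $\alpha$ takes its values in a compact set $A\subset\mathbb R^m$. The cost and the value function are

$$J(t,x,\alpha)=\operatorname*{ess\,sup}_{s\in[t,T]}f(y(s),\alpha(s)),\qquad u(t,x)=\inf_\alpha J(t,x,\alpha),$$

with $u(T,x)=\min_Af(x,\cdot)$. For a finite nonempty set $B\subset A$, we denote by $u_B$ the value function obtained when only values in $B$ are allowed.

The continuous problem was analyzed by Barron and Ishii [2]. Di Marco and González [5] discretized it in time and space and obtained an error of order $\sqrt k$, where $k$ is the mesh size. Their theorem is proved for finite control sets, and the passage from $A$ to $B$ is left aside in [5, Remark 3.2]. Our purpose is to find how much accuracy this last step must cost.

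The usual device is an $\varepsilon$-net of $A$, which gives the order $N^{-1/m}$ with $N$ points (see [10] for Markov decision processes). When $f$ does not depend on the control, the classical approximation of convex hulls [1, 3, 6] gives $N^{-2/m}$ for every compact $A$. A maximum cost that depends on the control is harder, because rapid switching averages the velocities but not the costs.

Under the assumptions of §1.2, we prove the following.

In §2, we show that the worst-case size of $u_B-u$ is equivalent to a geometric quantity $d(A,B)$.

In §3, for convex $A$, we construct sets of at most $N$ points with error $O(N^{-2/(m+1)})$.

In §4, for any compact $A$ and $m\ge2$, we obtain every order smaller than $4/(4m-1)$.

In §5, we show that no set of positive measure admits an order above $2/(m+1)$, and that some compact set admits no order above $4/(3m+1)$. Thus the exact worst-case exponent in the plane is $4/7$.

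In §6, we show that the barrier $2/(m+1)$ already occurs in a linear-quadratic problem.

The sets in the upper bounds do not depend on $f$, $g$ or $r$. The lower bounds hold for fixed problems and for every $B$, even one chosen with knowledge of the data. Throughout, one set $B$ serves all initial states.

## 1.2 Technical assumptions

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. We assume:

**A₁)** $A$ is a nonempty compact subset of $\mathbb B$.

**A₂)** $g$ and $f\ge0$ are bounded and uniformly continuous on $\mathbb R^r\times\mathbb B$, with $|g|\le M_g$. They are Lipschitz in $x$, with constants $L_g$ and $L_f$.

**A₃)** $f$ and $g$ are differentiable in $a$. Their derivatives in $a$ are bounded by $K$ and are $K$-Lipschitz in $a$, uniformly in $x$.

Hypothesis A₃ is not made in [5]. For data that are only Lipschitz in $a$, nets cannot be improved: $g=0$ and $f=\min\{|x-a|,2\}$ give $u_B-u=\operatorname{dist}(x,B)$ on $A$.

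**Note 1.1** The letters $C$ and $c$ denote positive constants. They may depend on $m$, on the data and on a small exponent $\eta>0$, but not on $B$, $N$ or any scale parameter.

# 2 The problem with a finite set of controls

## 2.1 The defect of a finite set

**Definition 2.1** Let $\psi_{a,v}(b)=v\cdot(b-a)+|b-a|^2$. The *defect* of $B$ in $A$ is

$$d(A,B)=\sup_{a\in A,\ v_1,v_2\in\mathbb B}\ \min_{b\in B}\ \max\{\psi_{a,v_1}(b),\psi_{a,v_2}(b)\}.$$

We write $d_N(A)$ for the infimum of $d(A,B)$ over the sets $B\subset A$ with at most $N$ points.

Clearly $0\le d(A,B)\le6$. A set of small defect is an approximate Pareto set (cf. [8]) for all pairs of smooth criteria at once.

**Theorem 2.1**

*(i) Under A₁–A₃,*

$$0\le u_B-u\le K\,(1+L_fTe^{L_gT})\,d(A,B).$$

*(ii) There are $C^\infty$ data $f,g$ satisfying A₂–A₃, with $r=3m+2$ and $T=3$, such that for every compact $A\subset\mathbb B$ and every finite nonempty $B\subset A$,*

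$$\sup_x\,\big(u_B(0,x)-u(0,x)\big)\ge d(A,B).$$

**Proof:** (i) The first inequality is clear. Put $\varepsilon=Kd(A,B)$, and fix $x$, $a\in A$ and a unit vector $e\in\mathbb R^r$. If $\phi$ is either $f(x,\cdot)$ or $e\cdot g(x,\cdot)$, then

$$\phi(b)-\phi(a)\le K\psi_{a,\nabla\phi(a)/K}(b).$$

Hence some $b\in B$ satisfies both $f(x,b)\le f(x,a)+\varepsilon$ and $e\cdot g(x,b)\le e\cdot g(x,a)+\varepsilon$. This settles the case $t=T$. Since $e$ is arbitrary, the separation theorem gives

$$\operatorname{dist}\Big(g(x,a),\ \operatorname{co}\{g(x,b):b\in B,\ f(x,b)\le f(x,a)+\varepsilon\}\Big)\le\varepsilon.\tag{1}$$

Let $\alpha$ be a control with response $y$ and cost $J$. Divide $[t,T]$ into intervals $[t_i,t_{i+1})$ of length $\tau$, and set

$$B_i=\{b\in B:\ f(y(t_i),b)\le J+L_fM_g\tau+\varepsilon\}.$$

Almost everywhere in the $i$-th interval, $f(y(t_i),\alpha(s))\le J+L_fM_g\tau$. By (1), the mean of $g(y(t_i),\alpha(s))$ over that interval lies within $\varepsilon$ of a convex combination of the vectors $g(y(t_i),b)$, $b\in B_i$. Let $\beta$ take these values $b$ during the corresponding fractions of the interval.

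If $y_\beta$ is the response to $\beta$ and $E_i=|y_\beta(t_i)-y(t_i)|$, then

$$E_{i+1}\le(1+L_g\tau)E_i+\varepsilon\tau+L_gM_g\tau^2.$$

Thus $E_i\le Te^{L_gT}(\varepsilon+L_gM_g\tau)$. The cost of $\beta$ is at most $J+\varepsilon+L_f\max_iE_i+2L_fM_g\tau$. We let $\tau\to0$ and take the infimum over $\alpha$.

(ii) Choose a smooth $\omega\ge0$ supported in $[0,1]$ with integral one. Choose a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,3]$. The state is $(\xi,v_1,v_2,\theta,z)$. Its components $\xi,v_1,v_2\in\mathbb R^m$ do not move, and

$$\theta'=1,\qquad z'=\omega(\theta)\psi_{\xi,v_2}(a),\qquad f=\chi(\theta)\psi_{\xi,v_1}(a)+(1-\chi(\theta))z.$$

Start at $(\xi,v_1,v_2,0,0)$, with $\xi\in A$ and $v_1,v_2\in\mathbb B$. The constant control $\xi$ has cost zero.

Let $\mu=\min_{b\in B}\max_l\psi_{\xi,v_l}(b)$, and suppose that a $B$-valued control $\beta$ has cost less than $\mu$. Then $\psi_{\xi,v_1}(\beta)<\mu$ a.e. in $[0,1]$, so $\psi_{\xi,v_2}(\beta)\ge\mu$ a.e. there. It follows that $f=z\ge\mu$ on $[2,3]$, a contradiction. So $u_B-u\ge\mu$ at this initial state.

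All the trajectories considered stay in a fixed compact set. To obtain A₂–A₃, multiply $f$ and $g$ by a smooth cutoff equal to one near that set, and add a constant to $f$. □

## 2.2 Fully discrete solutions

Let $u^h_{k,B}$ be the solution of the scheme [5, (71)] with control set $B$, on a quasi-uniform triangulation of $\mathbb R^r$ of size $k$, with time step $c_1k\le h\le c_2k$. Theorem 3.2 of [5] states that $|u_B-u^h_{k,B}|\le C\sqrt k$ at the nodes. The constants in its proof do not involve $B$. Moreover, $u$ and $u_B$ are Lipschitz in $x$ with constant $L_fe^{L_gT}$. The triangle inequality therefore gives the following.

**Corollary 2.1** *Under A₁–A₃ and these mesh conditions, the largest nodal error $|u-u^h_{k,B}|$ is at most $C(\sqrt k+d(A,B))$. For the data of Theorem 2.1(ii), it is at least $d(A,B)-C\sqrt k$.*

# 3 Convex control sets

## 3.1 Definition of the set $B_n$

Let $A$ be convex, and let $\pi$ be the nearest point projection onto $A$. Divide $[-2,2]^m$ into cubes of side $1/n$, and divide each *edge* of each cube into $n$ equal parts. Let $W_n$ be the set of all endpoints of these parts, and put $B_n=\pi(W_n)$. Then

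$$\#B_n\le m(4n+1)^{m-1}(4n^2+1)\le m\,5^mn^{m+1}.$$

## 3.2 Rate of convergence

**Theorem 3.1** *If $A\subset\mathbb B$ is compact and convex, then $d(A,B_n)\le(m+3)/n^2$. In particular,*

$$d_N(A)\le CN^{-2/(m+1)},$$

*where $C$ depends only on $m$.*

**Proof:** Let $a\in A$, $w=a-v/2+e$ and $b=\pi(w)$. The inequality $(w-b)\cdot(a-b)\le0$ reads

$$v\cdot(b-a)+2|b-a|^2\le2e\cdot(b-a).$$

The right side is at most $|e|^2+|b-a|^2$. Hence

$$\psi_{a,v}(\pi(w))\le|w-(a-v/2)|^2.\tag{2}$$

Fix $v_1,v_2\in\mathbb B$, and let $S$ be the segment joining $a-v_1/2$ to $a-v_2/2$. Let $\Gamma$ be the union of the edges of all closed cubes that meet $S$. It is connected, because $S$ is connected and two cubes that meet share a vertex. Define the closed sets

$$\Gamma_l=\{w\in\Gamma:\ \psi_{a,v_l}(\pi(w))\le m/n^2\},\qquad l=1,2.$$

Both are nonempty by (2). Every $w\in\Gamma$ is within $\sqrt m/n$ of $S$, and $\psi_{a,v}$ is affine in $v$. So (2) also gives $\Gamma=\Gamma_1\cup\Gamma_2$.

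By connectedness, there is $w\in\Gamma_1\cap\Gamma_2$. Take $w'\in W_n$ with $|w-w'|\le1/(2n^2)$. Since $\pi$ is nonexpansive and $\psi_{a,v_l}$ is $5$-Lipschitz on $\mathbb B$, we get $\psi_{a,v_l}(\pi(w'))\le(m+3)/n^2$ for both values of $l$. □

**Remark 3.1** Projecting a grid is the idea of [3, 6]. If $f$ does not depend on $a$, the proof of Theorem 2.1(i) needs only $v_1=v_2$. The vertices of the cubes then suffice, for any compact $A$. Indeed, a nearest point $b\in A$ to $w=a-v/4+e$ satisfies $|b-w|\le|a-w|$, which gives $\psi_{a,v}(b)\le4|e|^2$. This is the order $N^{-2/m}$ mentioned in §1.1.

# 4 Generalization to compact control sets

In this section and in the appendix, $x,\alpha,\beta,s,t$ are real variables unrelated to the control system.

## 4.1 Rate of convergence

Given triples $(x_i,z_i,p_i)$, we put

$$D_{ij}=z_j-z_i-p_i(x_j-x_i).$$

This is the height of the $j$-th point above the line of slope $p_i$ through the $i$-th point. We need the following incidence estimate.

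**Theorem 4.1** *For every $\eta>0$ there is $C$ with the following property. If $0<\delta\le1$ and the triples $(x_i,z_i,p_i)\in[-1,1]^3$, $i=1,\dots,n$, satisfy*

$$|D_{ij}|>\delta\quad\text{for all }j<i,\tag{3}$$

*then $n\le C\delta^{-3/2-\eta}$.*

Cohen, Pohoata and Zakharov [4, Theorem 1.1] proved this bound when the separation holds for all $j\ne i$. Our construction provides only the triangular condition (3). The proof in §4.3 follows their plan: rescaling in rectangles of all shapes, an initial estimate, a high–low inequality, and reduction to a Lipschitz function. Both incidence estimates have to be proved for ordered pairs, so we give the whole argument.

**Theorem 4.2** *Let $m\ge2$ and $\eta>0$. For every compact $A\subset\mathbb B$,*

$$d_N(A)\le CN^{-\frac4{4m-1}+\eta},$$

*where $C$ depends only on $m$ and $\eta$.*

**Proof:** Let $0<\delta\le1$. We first show that every nonempty $P\subset[0,1]^2$ has a subset $P'$, with $\#P'\le C\delta^{-3/2-\eta}$, such that

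$$\min_{b\in P'}\ \max_{l=1,2}\ v_l\cdot(b-a)\le2\delta\qquad(a\in P,\ |v_1|,|v_2|\le1).\tag{4}$$

Let $P_0\subset P$ be a finite $\delta$-net of $P$. For any $v_1,v_2\in\mathbb R^2$ there is a direction $e\neq0$ with $v_1\cdot e=0$ and $v_2\cdot e\le0$. So it is enough that every half-line issuing from a point of $P_0$ pass within $\delta$ of $P'$. Using the four rotations of the square, we may restrict attention to directions $(1,p)$ with $|p|\le1$.

We choose points successively. As long as some such half-line is at distance greater than $\delta$ from all the chosen points, take one whose origin has the largest abscissa. Add its origin $(x_i,z_i)$ to $P'$, and call its slope $p_i$. No point is chosen twice, so the process ends.

For $j<i$ we have $x_j\ge x_i$. Hence $(x_j,z_i+p_i(x_j-x_i))$ lies on the $i$-th half-line, and (3) holds. Theorem 4.1 now bounds $\#P'$, which proves (4).

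Next, divide $\mathbb R^m$ into boxes with sides $\delta,\delta,\delta^2,\dots,\delta^2$. At most $C\delta^{-(2m-2)}$ of them meet $A$. In each such box, project the points of $A$ on the first two coordinates, rescale to $[0,1]^2$, and apply (4). For each selected point, put one preimage in $B$. Then

$$\#B\le C\delta^{-(4m-1)/2-\eta},\qquad d(A,B)\le(2+\sqrt m+m)\,\delta^2.$$

We conclude by choosing $\delta$ in terms of $N$, since $\eta$ is arbitrary. □

## 4.2 Definitions and auxiliary properties

**Definition 4.1** For $\rho,\sigma\in(0,1]$, a *$(\rho,\sigma)$-cell* is a set

$$\{(x,z,p):\ 0\le x-\bar x<\rho,\ \ 0\le p-\bar p<\sigma,\ \ 0\le z-\bar px-\bar z<\rho\sigma\},$$

where $\bar x\in\rho\mathbb Z$, $\bar p\in\sigma\mathbb Z$ and $\bar z\in\rho\sigma\mathbb Z$. These cells partition $\mathbb R^3$. For a given family of triples, $\mathcal N(\rho,\sigma)$ is the number of occupied cells, and $\mathcal M(\rho,\sigma)$ is the largest number of triples in one cell.

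The map

$$(x,z,p)\mapsto\Big(\frac{x-\bar x}\rho,\ \frac{z-\bar px-\bar z}{\rho\sigma},\ \frac{p-\bar p}\sigma\Big)\tag{5}$$

sends a cell onto $[0,1)^3$ and divides every $D_{ij}$ by $\rho\sigma$. So two triples in the same cell satisfy $|D_{ij}|\le2\rho\sigma$. Under (3), it follows that

$$\mathcal M(\rho,\sigma)=1\ \text{ if }2\rho\sigma\le\delta,\qquad\text{and hence}\qquad n=\mathcal N(\delta/2,1)\le C\delta^{-2}.\tag{6}$$

For $\Lambda,\Lambda'\ge1$, a set of the form

$$|x-x_0|\le\Lambda\rho,\qquad|p-p_0|\le\Lambda\sigma,\qquad|z-p_0x-q_0|\le\Lambda'\rho\sigma\tag{7}$$

meets at most $C\Lambda^2(\Lambda^2+\Lambda')$ of the $(\rho,\sigma)$-cells. Indeed, there are at most $C\Lambda^2$ choices of $(\bar x,\bar p)$. For each of them, $z-\bar px$ varies in an interval of length $C(\Lambda^2+\Lambda')\rho\sigma$. In particular, if $\rho\le\Lambda\rho'$ and $\sigma\le\Lambda\sigma'$, then

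$$\mathcal N(\rho',\sigma')\le C\Lambda^4\mathcal N(\rho,\sigma),\qquad\mathcal M(\rho,\sigma)\le C\Lambda^4\mathcal M(\rho',\sigma').\tag{8}$$

**Definition 4.2** For $w\in(0,1]$, let $\mathcal I(\rho,\sigma,w)$ be the number of pairs $j\le i$ that lie in a common $(\rho,\sigma)$-cell and satisfy $|D_{ij}|\le5\rho\sigma w$.

The next three lemmas are proved in the appendix. The first two bound $\mathcal I$ from below and from above.

**Lemma 4.1** *For every family of $n$ triples,*

$$\mathcal I(\rho,\sigma,w)\ge\frac{c\,w\,n^3}{\mathcal N(\rho w,\sigma)\,\mathcal N(\rho,\sigma w)\,\mathcal M(\rho w,\sigma w)}.$$

**Lemma 4.2** *Under the hypotheses of Theorem 4.1, if $\rho\sigma w\ge\delta$, then*

$$\mathcal I(\rho,\sigma,w)\le C\,w\,n\log^2\frac2\delta\ \sup_{\delta/(\rho\sigma)\le w'\le w}\frac{\sqrt{\mathcal M(\rho w',\sigma)\,\mathcal M(\rho,\sigma w')}}{w'^{\,3/2}}.$$

**Definition 4.3** For $\bar\tau\in\{1,\infty\}$, let $\mathcal C_{\bar\tau}=\{(\tau,\xi)\in\mathbb R^2:|\xi|\le\tau\le\bar\tau\}$. A function $G$ on $\mathcal C_{\bar\tau}$ has *property* (P) if the following holds. Whenever $t>0$ and $|\xi|+t\le\tau\le\bar\tau-t$, there is a real $s\ge t$, with $\tau+s-t\le\bar\tau$, such that

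$$G(\tau+t,\xi)+\tfrac12G(\tau+s-t,\xi+s)+\tfrac12G(\tau+s-t,\xi-s)\le G(\tau,\xi+t)+G(\tau,\xi-t).\tag{9}$$

**Lemma 4.3** *If $G$ is Lipschitz on $\mathcal C_1$, has property (P) and vanishes at the origin, then $\min_\xi G(1,\xi)\le0$.*

## 4.3 Proof of the incidence estimate

Suppose that Theorem 4.1 fails for some $\eta$. By (6), there is a sequence of families satisfying (3), with $\delta\to0$ and $n\ge\delta^{-3/2-\eta}$.

We first make these families uniform. Let $q=\lfloor(\log(1/\delta))^{1/3}\rfloor$. For each triple and each $(\alpha,\beta)\in\{0,1/q,\dots,1\}^2$, record the integer part of the binary logarithm of the number of triples in its $(\delta^\alpha,\delta^\beta)$-cell. The number of possible records is at most

$$(1+\log_2n)^{(q+1)^2}=\delta^{-o(1)}.$$

Keep only the triples with the most frequent record, in their original order. At each recorded scale, the product $\mathcal M\mathcal N$ of the new family is at most twice the old cardinality. From now on, $n$ is the new cardinality. By (8),

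$$n\le\mathcal M(\delta^\alpha,\delta^\beta)\,\mathcal N(\delta^\alpha,\delta^\beta)\le n\,\delta^{-o(1)}$$

uniformly on $[0,1]^2$.

By (6), (8) and a diagonal argument, we may pass to a subsequence along which, uniformly,

$$n=\delta^{-\gamma+o(1)},\qquad\mathcal N(\delta^\alpha,\delta^\beta)=\delta^{-H(\alpha,\beta)+o(1)},\qquad\mathcal M(\delta^\alpha,\delta^\beta)=\delta^{H(\alpha,\beta)-\gamma+o(1)}.$$

Here $\gamma>3/2$, $H$ is Lipschitz and $H(0,0)=0$. Also, (6) and (8) give $H=\gamma$ on $\alpha+\beta=1$.

Let $t>0$ and $\alpha+\beta+2t\le1$. Compare Lemmas 4.1 and 4.2 with $\rho=\delta^\alpha$, $\sigma=\delta^\beta$ and $w=\delta^t$. In the limit we obtain $s\in[t,1-\alpha-\beta]$ such that

$$H(\alpha+t,\beta+t)+\tfrac12H(\alpha+s,\beta)+\tfrac12H(\alpha,\beta+s)\le H(\alpha+t,\beta)+H(\alpha,\beta+t)+\tfrac32s.$$

Define $G$ on $\mathcal C_1$ by

$$G(\alpha+\beta,\alpha-\beta)=H(\alpha,\beta)-\tfrac32(\alpha+\beta).$$

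The last inequality is (9), with $\tau=\alpha+\beta+t$ and $\xi=\alpha-\beta$. So $G$ has property (P). But $G(0,0)=0$ and $G(1,\cdot)=\gamma-3/2>0$, which contradicts Lemma 4.3. □

# 5 Optimality of the estimates

Both lower bounds come from taking $v_1=-v_2=\nu$ in Definition 2.1. For a unit vector $\nu$ and $a\in A$, this gives

$$d(A,B)\ge\min_{b\in B}\big(|\nu\cdot(b-a)|+|b-a|^2\big).\tag{10}$$

## 5.1 Sets of positive measure

**Theorem 5.1** *If $A$ has Lebesgue measure $|A|>0$, then*

$$d_N(A)\ge\big(2^{-m}|A|/N\big)^{2/(m+1)}.$$

*If $A$ has interior points and $B\subset A\cap\ell\mathbb Z^m$, then $d(A,B)\ge\ell/2$ for all small $\ell$.*

**Proof:** Take $\nu=e_m$ in (10), and write $d=d(A,B)$. Then $A$ is covered by boxes centered at the points of $B$, each of volume $2d\,(2\sqrt d)^{m-1}$. This proves the first assertion. For the second, choose $a\in A$ with $a_m\in\ell(\mathbb Z+\frac12)$. □

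Thus Theorem 3.1 is optimal for every convex body, and the order of a Cartesian grid is at most $1/m$.

## 5.2 Compact sets

For $m=2$, the next lemma is Pohoata's theorem [9]. The proof below is his construction, with one square replaced by a sum of squares.

**Lemma 5.1** *Let $m\ge2$, $\eta>0$ and $0<\delta\le1$. There are a set $P\subset[0,1]^m$ with $\#P\ge c\,\delta^{-(m+1)/2+\eta}$ and unit vectors $\nu_a$, $a\in P$, such that*

$$|\nu_a\cdot(b-a)|\ge\delta\qquad(a,b\in P,\ a\ne b).\tag{11}$$

**Proof:** Take a totally real number field $\mathbb K\subset\mathbb R$ of degree $q>\max\{1,1/\eta\}$, for instance $\mathbb Q(\cos(2\pi/p))$ with $p$ a large prime. For $M\ge1$, let $X$ consist of the integers of $\mathbb K$ whose conjugates all lie in $[-M,M]$. Let $Y$ consist of the integers of trace zero whose conjugates all lie in $[-M^2,M^2]$. Counting points in lattices of ranks $q$ and $q-1$ gives $\#X\ge cM^q$ and $\#Y\ge cM^{2(q-1)}$.

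To $(\xi,\zeta)\in X^{m-1}\times Y$ we associate

$$a=\Big(\frac\xi M,\frac{|\xi|^2+\zeta}{M^2}\Big)\in[-m,m]^m,\qquad\nu=\Big(-\frac{2\xi}M,1\Big).$$

For two different pairs,

$$M^2\,\nu\cdot(a'-a)=|\xi'-\xi|^2+\zeta'-\zeta.$$

This algebraic integer is not zero. If $\xi'\ne\xi$ its trace is positive, and otherwise it equals $\zeta'-\zeta$. Its norm therefore has modulus at least one, while its conjugates have modulus at most $4mM^2$. Hence

$$|\nu\cdot(a'-a)|\ge(4m)^{1-q}M^{-2q}.$$

The number of points is at least $c(M^{2q})^{(m+1)/2-1/q}$. We rescale to the unit cube, normalize $\nu$, and take $M^{2q}=c/\delta$. For $\delta$ bounded away from zero, one point suffices. □

**Theorem 5.2** *For every $m\ge2$ there is a compact set $A^*\subset\mathbb B$ such that, for every $\eta>0$ and every $N$,*

$$d_N(A^*)\ge c\,N^{-\frac4{3m+1}-\eta}.$$

**Proof:** Let $\delta_j=2^{-j}$, and let $P_j\subset[0,1]^m$ have the largest cardinality among the sets satisfying (11) with $\delta=\delta_j$. Let $U_j$ be the ball of center $e_1/j$ and radius $1/(8j^2)$. Its distance from the origin and from the other balls is at least $1/(4j^2)$. This exceeds $\delta_j$ for $j\ge j_0$, where $j_0$ is large.

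Let $A_j$ be the union of those copies $\delta_j(2\mathbf n+P_j)$, $\mathbf n\in\mathbb Z^m$, that are contained in $U_j$. The set $A^*=\{0\}\cup\bigcup_{j\ge j_0}A_j$ is compact. By Lemma 5.1, for every small $\eta>0$,

$$\#A_j\ge c\,(j^2\delta_j)^{-m}\,\#P_j\ge c\,\delta_j^{-(3m+1)/2+2\eta}.\tag{12}$$

Take $a\in A_j$, with its vector $\nu_a$, and $b\in A^*\setminus\{a\}$. If $b$ belongs to the same copy as $a$, then $|\nu_a\cdot(b-a)|\ge\delta_j^2$. Otherwise $|b-a|^2\ge\delta_j^2$. By (10), a set $B$ that omits even one point of $A_j$ has defect at least $\delta_j^2$.

Choose the least $j\ge j_0$ for which the last member of (12) exceeds $N$. Then

$$d_N(A^*)\ge\delta_j^2\ge cN^{-4/(3m+1-4\eta)}.$$

Since $\eta$ is arbitrary, the theorem follows. □

For $m=2$, the exponents in Theorems 4.2 and 5.2 coincide. Together with Theorem 2.1, they give the following.

**Corollary 5.1** *Let $m=2$ and $\eta>0$. Under A₁–A₃, for every $N$ some $B\subset A$ with at most $N$ points satisfies*

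$$\|u_B-u\|_\infty\le CN^{-4/7+\eta}.$$

*There is one problem, independent of $\eta$ and $N$, with $C^\infty$ data and $r=8$, for which every such $B$ satisfies*

$$\|u_B-u\|_\infty\ge cN^{-4/7-\eta}.$$

# 6 A linear-quadratic example

The data of Theorem 2.1(ii) were designed to detect the defect. For a ball, the same loss occurs in a standard regulator problem. Let $r=m\ge2$, $A=\mathbb B$, and

$$g(x,a)=x+a,\qquad f(x,a)=|x|^2+|a|^2.$$

To meet A₂, we replace $x$ by $2x/|x|$ in these formulas when $|x|>2$. We put

$$F(\sigma)=\sigma-\sqrt{1-\sigma^2},\qquad T=\int_{4/5}^1\frac{d\sigma}{F(\sigma)}.$$

**Theorem 6.1** *In this problem, every $B\subset\mathbb B$ with $N$ points satisfies $\|u_B-u\|_\infty\ge cN^{-2/(m+1)}$.*

**Proof:** Let $|x|=4/5$. The feedback $a=-\sqrt{1-|y|^2}\,y/|y|$ keeps $f=1$ up to time $T$, so $u(0,x)\le1$.

Suppose that $\|u_B-u\|_\infty<\varepsilon$, where we may assume $\varepsilon$ small. Then some $B$-valued control $\beta$ has $|y|^2+|\beta|^2\le\lambda^2$ a.e., with $\lambda=\sqrt{1+\varepsilon}$. Put

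$$\sigma=|y|/\lambda,\qquad e=y/|y|,\qquad R=\lambda\sqrt{1-\sigma^2},\qquad\Delta=R+e\cdot\beta.$$

Since $|\beta|\le R$, we have $\Delta\ge0$ and

$$R-\Delta\le|\beta|\le R,\qquad|\beta+Re|^2\le2R\Delta.\tag{13}$$

Moreover, $\sigma'=F(\sigma)+\Delta/\lambda$ and $\sigma(0)=4/(5\lambda)\ge3/4$. So $\sigma$ increases and $c\le F(\sigma)\le1$. Dividing by $F(\sigma)$ and integrating, we obtain

$$T+\int_0^T\frac{\Delta}{\lambda F(\sigma)}\,ds\le\int_{4/(5\lambda)}^1\frac{d\sigma}{F(\sigma)}\le T+C\varepsilon.$$

Thus $\int_0^T\Delta\le C\varepsilon$. By (13), $|e'|\le C\sqrt\Delta$, and so $|e(s)-e(0)|\le C\sqrt\varepsilon$.

Since $\sigma'\ge c$ and $\sigma(T)\le1$, we have $R\ge c$ and $R'\le-c$ on $[0,T/2]$. By Markov's inequality, $\Delta\le C\varepsilon$ on a set $E\subset[0,T/2]$ of measure at least $T/4$. On $E$, (13) gives

$$\big||\beta|-R\big|\le C\varepsilon,\qquad\big|\beta/|\beta|+e(0)\big|\le C\sqrt\varepsilon.$$

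By the first inequality, each value of $\beta$ occupies a part of $E$ of measure at most $C\varepsilon$. So $B$ has at least $c/\varepsilon$ points whose direction is within $C\sqrt\varepsilon$ of $-e(0)$.

The unit vector $e(0)$ is arbitrary, and the sphere contains $c\,\varepsilon^{-(m-1)/2}$ disjoint caps of that radius. Therefore $N\ge c\,\varepsilon^{-(m+1)/2}$. □

# 7 Conclusions

Under A₁–A₃, the best worst-case exponents are as follows. By Corollary 2.1, they also determine how many control values are needed to keep the accuracy $\sqrt k$ of the procedure in [5].

| Control set | Exponent of $1/N$ | Values needed for accuracy $\sqrt k$ |
|---|---|---|
| Convex body, Cartesian grid | at most $1/m$ | at least of order $k^{-m/2}$ |
| Convex body, best subset | $2/(m+1)$ | of order $k^{-(m+1)/4}$ |
| Worst compact planar set, best subset | $4/7$ | $k^{-7/8+o(1)}$ |

For every $m\ge2$, some nonconvex sets are strictly harder than all convex ones. This differs from the case in which $f$ does not depend on the control, where the order $N^{-2/m}$ holds for all compact sets.

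For compact sets in dimension $m\ge3$, we have proved only that the exponent lies between $4/(4m-1)$ and $4/(3m+1)$. Its exact value remains open.

# 8 Appendix

**Proof of Lemma 4.1:** Classify the indices simultaneously by their $(\rho,\sigma)$-cell and their $(\rho w,\sigma)$-cell. By the count following (7), there are $n_1\le C\mathcal N(\rho w,\sigma)$ classes. Make a second classification with $(\rho,\sigma w)$ in place of $(\rho w,\sigma)$. It has $n_2\le C\mathcal N(\rho,\sigma w)$ classes.

Discard the first $\lfloor n/(4n_1)\rfloor$ indices of each class of the first kind, and the last $\lfloor n/(4n_2)\rfloor$ indices of each class of the second kind. At least $n/2$ indices $l$ remain. Each has at least $n/(4n_1)$ indices $j\le l$ in its original first class, and at least $n/(4n_2)$ indices $i\ge l$ in its original second class.

This gives at least $n^3/(32n_1n_2)$ choices of $j\le l\le i$, each within one $(\rho,\sigma)$-cell. For all of them,

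$$|D_{ij}|=|D_{il}+D_{lj}+(p_l-p_i)(x_j-x_l)|\le5\rho\sigma w.$$

For fixed $i$ and $j$, the index $l$ satisfies

$$|x_l-x_j|\le\rho w,\qquad|p_l-p_i|\le\sigma w,\qquad|D_{il}|\le2\rho\sigma w.$$

This is a set of the form (7) at scale $(\rho w,\sigma w)$, with $\Lambda=1$ and $\Lambda'=2/w$. So there are at most $C\mathcal M(\rho w,\sigma w)/w$ choices of $l$, and the lemma follows. □

**Proof of Lemma 4.2:** We combine the high–low inequality, which goes back to Roth and to [7] (see [4, Theorem 1.7]), with the dyadic decomposition of Rademacher and Menshov.

Fix a $(\rho,\sigma)$-cell $Q$ containing $n_Q\ge1$ triples, and apply the map (5). Condition (3) now holds with $\delta'=\delta/(\rho\sigma)$. In the new coordinates, set $P_j=(x_j,z_j)$ and $L_i=(p_i,q_i)$, where $q_i=z_i-p_ix_i$.

For $0<\omega\le10$, let $\varphi_\omega$ be the uniform probability density on $[-\omega,\omega]^2$. Define

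$$\Theta_\omega(i,j)=\iiint\varphi_\omega\big((x,q+px)-P_j\big)\,\varphi_\omega\big((p,q)-L_i\big)\,dx\,dp\,dq,\qquad S(\omega)=\sum_{j\le i}\Theta_\omega(i,j).$$

With $x=x_j+\tilde x$, $p=p_i+\tilde p$ and $q=q_i+\tilde q$, we have

$$q+px-z_j=-D_{ij}+\tilde q+p_i\tilde x+x_j\tilde p+\tilde p\tilde x.$$

Hence $0\le\Theta_\omega\le C/\omega$. Moreover, $\Theta_\omega\ge c/\omega$ if $|D_{ij}|\le\omega/2$, and $\Theta_\omega=0$ if $|D_{ij}|>14\omega$. If $\mathcal I_Q$ is the contribution of $Q$ to $\mathcal I$, it follows that

$$\mathcal I_Q\le Cw\,S(10w),\qquad S(\omega)\le Cn_Q/\omega\quad\text{for }\omega\le\delta'/14.\tag{14}$$

We next compare the scales $\omega$ and $\omega/2$. Suppose that each square of side $2\omega$ contains at most $M_1$ of the $P_j$ and at most $M_2$ of the $L_i$, counted with multiplicity. For index sets $I_1,I_2$, put

$$U_\omega=\sum_{j\in I_1}\varphi_\omega(\cdot-P_j),\qquad V_\omega=\sum_{i\in I_2}\varphi_\omega(\cdot-L_i),\qquad\mathcal RU(p,q)=\int U(x,q+px)\,dx.$$

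The sum of $\Theta_\omega-\Theta_{\omega/2}$ over $i\in I_2$, $j\in I_1$ equals

$$\langle\mathcal R(U_\omega-U_{\omega/2}),V_\omega\rangle+\langle U_{\omega/2},\mathcal R^*(V_\omega-V_{\omega/2})\rangle.\tag{15}$$

The functions $U_\omega$ and $V_\omega$ are supported in $[-11,11]^2$. The Fourier transform of $\mathcal RU$ in $q$ is $\hat U(-\lambda p,\lambda)$. By Plancherel's theorem and the change of variables $\zeta=(-\lambda p,\lambda)$,

$$\|\mathcal RU\|^2_{L^2(|p|\le11)}\le C\int\frac{|\hat U(\zeta)|^2}{|\zeta|}\,d\zeta\le C\,\|\hat U\|_2\,\big\|\hat U/|\zeta|\big\|_2.\tag{16}$$

The same holds for $\mathcal R^*V(x,z)=\int V(p,z-px)\,dp$ on $|x|\le11$.

We can write $\varphi_\omega-\varphi_{\omega/2}$ as the divergence of a field supported in $[-\omega,\omega]^2$ and bounded by $C/\omega$. To see this, change one factor of the product $\varphi_\omega$ at a time and integrate in that variable. For $U=U_\omega-U_{\omega/2}$, bounded overlap then gives

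$$\|U\|_2+\|U_{\omega/2}\|_2\le C\omega^{-1}\sqrt{M_1\#I_1},\qquad\big\|\hat U/|\zeta|\big\|_2\le C\sqrt{M_1\#I_1}.$$

The analogous bounds hold for $V$. By (16), the modulus of (15) is at most

$$C\omega^{-3/2}\sqrt{M_1M_2\,\#I_1\,\#I_2}.$$

Number the triples in $Q$ consecutively. The set $\{j\le i\}$ splits into at most $C\log(2n_Q)$ families of products. One family is the diagonal. Each of the others pairs the left and right halves of the dyadic intervals of one generation. In every family, $\sum\sqrt{\#I_1\#I_2}\le n_Q$. Therefore

$$|S(\omega)-S(\omega/2)|\le C\,n_Q\log(2n_Q)\,\omega^{-3/2}\sqrt{M_1M_2}.\tag{17}$$

Let $\delta'/14<\omega\le10w$, and let $w'$ be the point of $[\delta',w]$ nearest to $\omega$. Then $w'$ and $\omega$ are comparable. We return to the original coordinates to bound $M_1$ and $M_2$.

- Triples whose $P_j$ lie in one square of side $2\omega$ belong to a set (7) at scale $(\rho w',\sigma)$, with $\Lambda,\Lambda'\le C$.
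- Triples whose $L_i$ lie in one such square belong to a set (7) at scale $(\rho,\sigma w')$, with $\Lambda,\Lambda'\le C$. This follows from the identity $D_{ij}=q_j-q_i+(p_j-p_i)x_j$ in the rescaled cell.

So we may take $M_1=C\mathcal M(\rho w',\sigma)$ and $M_2=C\mathcal M(\rho,\sigma w')$.

Finally, start from $\omega=10w$ and halve it until $\omega\le\delta'/14$. This takes at most $C\log(2/\delta)$ steps. Add the inequalities (17), and use (14) and (6). The remaining term $Cn_Q/\delta'$ is absorbed by the choice $w'=\delta'$ in the supremum. Summing over $Q$ completes the proof. □

**Proof of Lemma 4.3:** Suppose that $G(1,\cdot)>\kappa_0>0$. Let $L$ be a Lipschitz constant of $G$ for the maximum norm. Let $\mathcal F$ be the class of $L$-Lipschitz functions on $\mathcal C_\infty$ that vanish at the origin and have property (P). Define

$$\Sigma=\{(\kappa,\lambda):\ \kappa>0,\text{ and some }F\in\mathcal F\text{ satisfies }F(\tau,\xi)\ge\kappa\tau+\lambda\xi\text{ on }\mathcal C_\infty\}.$$

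Evaluation at $(1,\pm1)$ shows that $\kappa+|\lambda|\le L$ on $\Sigma$.

*Step 1: blow-ups.* Let $F$ be $G$ or a member of $\mathcal F$. Let $Z$ be a point of its domain, with first coordinate less than $1$ if $F=G$. Suppose that, for some $\kappa>0$ and $\lambda$,

$$F(Z+(\tau,\xi))-F(Z)\ge\kappa\tau+\lambda\xi$$

whenever $|\xi|\le\tau$ and the left side is defined. As $\varepsilon\to0$, a subsequence of the functions $(F(Z+\varepsilon\,\cdot)-F(Z))/\varepsilon$ converges locally uniformly on $\mathcal C_\infty$.

For fixed $\tau,\xi,t$ and small $\varepsilon$, these functions satisfy (9) with some $s_\varepsilon$. The left side of (9) is at least $\kappa(2\tau+s_\varepsilon)+2\lambda\xi$, and the right side is at most $2L\tau$. So $s_\varepsilon$ is bounded, and the limit belongs to $\mathcal F$.

A minimum point of $G-\kappa_0\tau$ has first coordinate less than $1$. Taking it as $Z$, we find $(\kappa_0,0)\in\Sigma$.

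*Step 2: improving a linear minorant.* Let $(\kappa,\lambda)\in\Sigma$, with function $F$, and let $0<\kappa'<\kappa$. We claim that there are $\theta\in\mathbb R$ and $F_1\in\mathcal F$ such that

$$F_1(\tau,\xi)\ge\kappa'\tau+\lambda\xi+\tfrac{\kappa'}2\,|\xi-\theta\tau|.\tag{18}$$

Put $\tilde F=F-\kappa'\tau-\lambda\xi$ and $\phi(\tau)=\min_{|\xi|\le\tau}\tilde F(\tau,\xi)$. The function $\phi$ is Lipschitz and tends to infinity. The same is true of $\phi_*(\tau)=\min_{\tau'\ge\tau}\phi(\tau')$, which is locally constant outside the closed set $E=\{\phi=\phi_*\}$. Hence $E$ has positive measure.

For $\tau\in E$, let $\xi(\tau)$ minimize $\tilde F(\tau,\cdot)$. Apply (9) to $F$, with $(\tau,\xi)$ and $(\tau,\xi(\tau))$ as the two points on the right. When (9) is written for $\tilde F$, its left side acquires the extra term $\kappa's\ge\kappa't$. Its other terms sum to at least $2\phi(\tau)$. Thus

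$$\tilde F(\tau,\xi)\ge\phi(\tau)+\tfrac{\kappa'}2\,|\xi-\xi(\tau)|\qquad(\tau\in E,\ |\xi|\le\tau).\tag{19}$$

For $\tau<\tau'$ in $E$, this gives

$$\tfrac{\kappa'}2\,|\xi(\tau)-\xi(\tau')|\le\tilde F(\tau',\xi(\tau))-\tilde F(\tau,\xi(\tau))\le C(\tau'-\tau).$$

So $\xi(\cdot)$ extends from $E$ to a Lipschitz function on $\mathbb R$. Choose a density point $\tau_0\in E$ at which this extension has a derivative $\theta$.

Step 1 applies at $Z=(\tau_0,\xi(\tau_0))$, with the pair $(\kappa',\lambda)$, and yields a limit $F_1\in\mathcal F$. Given $|\xi|<\tau$, choose $\tau_\varepsilon\to\tau$ with $\tau_0+\varepsilon\tau_\varepsilon\in E$. Apply (19) at $Z+\varepsilon(\tau_\varepsilon,\xi)$, and use $\phi(\tau_0+\varepsilon\tau_\varepsilon)\ge\tilde F(Z)$. In the limit we obtain (18) for $|\xi|<\tau$, and hence on $\mathcal C_\infty$.

*Step 3: contradiction.* Let $\vartheta=\kappa_0/(2L^2)$ and $\Psi(\kappa,\lambda)=\kappa+\vartheta\lambda^2$. The supremum $\Psi^*$ of $\Psi$ on $\Sigma$ is finite and at least $\kappa_0$. Choose $(\kappa,\lambda)\in\Sigma$ with

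$$\Psi(\kappa,\lambda)\ge\kappa_0,\qquad\Psi(\kappa,\lambda)>\Psi^*-\vartheta\kappa_0^2/16.$$

Then $\kappa\ge\kappa_0/2$. By (18), $F_1$ lies above the two linear functions with coefficients

$$(\kappa_\pm,\lambda_\pm)=\big(\kappa'\mp\kappa'\theta/2,\ \lambda\pm\kappa'/2\big),\qquad|\lambda_\pm|\le L.$$

The mean of the two values $\Psi(\kappa_\pm,\lambda_\pm)$ is $\kappa'+\vartheta\lambda^2+\vartheta\kappa'^2/4$. It exceeds $\Psi^*$ when $\kappa'$ is close to $\kappa$. So one of the two pairs has $\Psi>\Psi^*\ge\kappa_0$. Its first component then exceeds $\kappa_0/2$, and therefore it belongs to $\Sigma$. This contradicts the definition of $\Psi^*$. □

# References

[1] Agarwal P.K., Har-Peled S., Varadarajan K.R.: *Approximating extent measures of points*, J. ACM, Vol. 51, pp. 606–635, 2004.

[2] Barron E.N., Ishii H.: *The Bellman equation for minimizing the maximum cost*, Nonlinear Anal., Vol. 13, pp. 1067–1090, 1989.

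[3] Bronshtein E.M., Ivanov L.D.: *The approximation of convex sets by polyhedra*, Siberian Math. J., Vol. 16, pp. 852–853, 1975.

[4] Cohen A., Pohoata C., Zakharov D.: *Lower bounds for incidences*, arXiv:2409.07658, 2024.

[5] Di Marco S.C., González R.L.V.: *A numerical procedure for minimizing the maximum cost*, Rapport de Recherche N° 2454, INRIA, 1995. See also *Minimax optimal control problems. Numerical analysis of the finite horizon case*, ESAIM: M2AN, Vol. 33, pp. 23–54, 1999.

[6] Dudley R.M.: *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, Vol. 10, pp. 227–236, 1974.

[7] Guth L., Solomon N., Wang H.: *Incidence estimates for well spaced tubes*, Geom. Funct. Anal., Vol. 29, pp. 1844–1863, 2019.

[8] Papadimitriou C.H., Yannakakis M.: *On the approximability of trade-offs and optimal access of Web sources*, Proc. 41st IEEE FOCS, pp. 86–92, 2000.

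[9] Pohoata C.: *The sharp exponent for the minimal distance problem*, arXiv:2607.20422, 2026.

[10] Saldi N., Linder T., Yüksel S.: *Quantized stationary control policies in Markov decision processes*, arXiv:1310.5770, 2013.
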